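# DyadA-FL: Optimal Asynchronous Federated Learning for Every Delay Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the communication complexity of smooth non-convex federated learning when heterogeneous clients appear uniformly at random and their updates arrive late. For every distribution of independent delays and all sufficiently small target errors, our upper and lower bounds match up to universal constants. The optimal method does not need to know the delay distribution. We also settle the protocol in which each of $n$ clients starts a new job immediately after its upload. Although the average staleness is then about $n$, the optimal number of uploads with exact gradients is $\Theta(\sqrt n\,L\Delta/\varepsilon)$. This equals the optimal complexity without staleness, whereas earlier non-convex guarantees are at least linear in $n$. Our method collects second differences of the client gradients at all dyadic time scales. It applies to the Model-Agnostic Meta-Learning (MAML) and Moreau Envelope (ME) formulations of personalization, and it is optimal for ME with exact local computations.

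## 1. Introduction

In Federated Learning (FL), a server trains a model on data that stays with its clients [2]. The clients hold different data distributions, and they respond at unpredictable times. Personalized objectives based on MAML [3] or ME [4] address the first difficulty. Asynchronous communication [5, 6] addresses the second, at the price of updates computed from outdated models.

Toghani, Lee, and Uribe [1] combine these remedies in PersA-FL. They assume that each upload comes from a uniformly random client and has staleness at most $\tau_{\max}$. They obtain the rate $O(1/\sqrt T)+O(\tau_{\max}^2/T)$ after $T$ uploads, plus a bias term for the personalized costs. When all $n$ clients work concurrently, $\tau_{\max}$ is at least of order $n$. This raises the question of how much of the staleness penalty is necessary under random arrivals.

Sharper analyses of asynchronous SGD depend on the average delay or the concurrency [7, 8], or on delay quantiles [9]. For geometric delays with mean $n$, these bounds remain at least linear in $n$. For heterogeneous data, Malenia SGD [10, 12] and Ringleader ASGD [11] hear from every client in each round. The lower bounds that match them constrain only the smoothness of the average cost. Without delays, smooth local costs allow the complexity $O(n+\sqrt nL\Delta/\varepsilon)$ [13, 14], which is optimal [13, 15]. Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $\varepsilon$ the target squared gradient norm. Freya PAGE [16] extends this approach to asynchronous workers that can all access the entire dataset.

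The closest work is by Glasgow and Wootters [17], who study randomly arriving clients with convex local costs and a strongly convex average. Their delay term scales as $\sqrt n$, which they attribute to occasional very short round trips. To our knowledge, no such guarantee was known for heterogeneous non-convex costs, and no matching bounds were known for general delay distributions.

In this work, we show that the relevant measure of delay is the *turnaround time* $\tau(x)$. This is the length of the shortest time window that contains $x$ complete round trips in expectation. Our contributions are as follows:

- We show that the optimal complexity is $\Theta(HL\Delta/\varepsilon)$ for all small $\varepsilon$, where
$$
H=\tau(B)+\sup_{1\le x\le M}\frac{\tau(x)}{\sqrt x},\qquad B=1+\frac{\sigma^2}{Q\varepsilon},\qquad M=\min\Big\{n,\frac{\gamma^2}{\varepsilon}\Big\}. \tag{1}
$$
Here $\sigma^2$ is the gradient noise, $\gamma^2$ the heterogeneity, and $Q$ the number of oracle calls per job, which must be at least logarithmic.
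- We propose DyadA-FL, which attains this complexity. It requires no bound on the gradients or on any moment of the delay.
- We prove the lower bound for all randomized protocols, with adaptive local computation and messages of any size. Every local cost in the hard instance is $L$-smooth.
- When each client restarts after its upload, we obtain $H\asymp\sqrt{nB}+B$. With exact gradients and small $\varepsilon$, staleness therefore costs only a constant factor.
- We extend the upper bound to MAML and ME personalization, and the noiseless lower bound to ME.

**Table 1.** Communication complexity with exact gradients. The first row suppresses problem constants, $\kappa$ is a condition number, and our rows assume small $\varepsilon$. Each of our messages contains logarithmically many vectors.

| Algorithm | Non-convex | Heterogeneous | Delays | Complexity |
|---|---|---|---|---|
| PersA-FL [1] | yes | yes | at most $\tau_{\max}$ | $O(\varepsilon^{-2}+\tau_{\max}^2\varepsilon^{-1})$ |
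| Asynchronous mini-batching [9] | yes | no | geometric, mean $n$ | $O(nL\Delta/\varepsilon)$ |
| Malenia, Ringleader [10, 11] | yes | yes | fixed equal speeds | $O(nL\Delta/\varepsilon)$ |
| ADSAGA [17] | no | yes | restart after upload | $\tilde O(n+\sqrt n\,\kappa)$ |
| SPIDER, PAGE [13, 14] | yes | yes | none | $O(n+\sqrt nL\Delta/\varepsilon)$ |
| **This work** | yes | yes | restart after upload | $\Theta(\sqrt nL\Delta/\varepsilon)$ |
| **This work** | yes | yes | any i.i.d. law | $\Theta(HL\Delta/\varepsilon)$ |

Our method builds on nested variance reduction [18] and on batching only fresh replies [9, 10]. Its new ingredient is the use of second differences, whose sizes are summable over time scales by a discrete Littlewood–Paley inequality in the spirit of [19]. The lower bound uses the chain of Carmon et al. [20] and the smooth gates and random masks of Arjevani et al. [21]. It spreads each hidden direction over many clients, an idea that Peng, Tang, and Jia [15] use for finite sums without delays.

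Section 2 describes the setting, Section 3 the algorithm, and Section 4 the results. Section 5 concludes. The proofs are in the appendices.

## 2. Problem Setup & Background

We write $c,C$ for positive universal constants, which may change between occurrences, and $\asymp$ for equality up to such constants.

### 2.1 Federated Learning Problem Setup

A server and $n\ge2$ clients seek a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$, where
$$
F(w)=\frac1n\sum_{i=1}^nF_i(w).
$$
Only client $i$ can call the stochastic gradient oracle of $F_i$. In standard FL (**Option A**), $F_i$ is the expected local loss $f_i(w)=\mathbb E_\xi\,\ell_i(w,\xi)$.

### 2.2 Personalized Federated Learning

Following [1], we also consider two personalized costs:
$$
\textbf{Option B (MAML):}\quad F_i(w)=f_i\big(w-\alpha\nabla f_i(w)\big),
$$
$$
\textbf{Option C (ME):}\quad F_i(w)=\min_\theta\Big\{f_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big\}.
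$$
Their usual gradient estimators are biased, so our analysis allows a biased oracle.

### 2.3 Asynchronous Schedules

Time proceeds in ticks $t=1,2,\dots$. In tick $t$, the server first receives any uploads that are due. Then a client $i_t$ downloads a message and starts a *job*, whose result is uploaded in tick $t+D_t$. A job makes at most $Q$ oracle calls and cannot be cancelled. We measure complexity in ticks, which is the number of jobs started. We study two schedules.

- **Closed loop.** A client downloads right after it uploads, so $D_t=\min\{s\ge1:i_{t+s}=i_t\}$. Each client also starts one job before tick 1. This is the client loop of [1] with immediate downloads, and it is the uniform case of the model in [17].
- **Open loop.** The delays $D_t\in\{1,2,\dots,\infty\}$ are i.i.d. and independent of the labels $i_t$. Their law is arbitrary, provided that $\mathbb P(D<\infty)>0$. An infinite delay is a lost message. A client may hold several jobs.

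A job is *inside* a window of consecutive ticks if it both starts and returns there. The expected number of jobs inside a window of length $r$, and the turnaround time, are
$$
A(r)=\sum_{s=1}^{r-1}\mathbb P(D\le s),\qquad \tau(x)=\min\{r\in\mathbb N:A(r)\ge x\}.
$$
The increments of $A$ are nondecreasing and at most one. Hence $A(r)/r$ is nondecreasing, and for all $x,y>0$,
$$
\tau(yx)\le\lceil y\rceil\,\tau(x),\qquad A(\tau(x))\le x+1. \tag{2}
$$

In the closed loop with uniform labels, $\mathbb P(D\le s)=1-(1-1/n)^s$. This lies between $\frac12\min\{1,s/n\}$ and $\min\{1,s/n\}$. Summing over $s$ gives, for $x\ge1$,
$$
\max\{x,\sqrt{2nx}\}\le\tau(x)\le C(\sqrt{nx}+x). \tag{3}
$$
Thus a typical round trip takes $n$ ticks, but by the birthday paradox the first one finishes after about $\sqrt n$ ticks.

## 3. Algorithm: DyadA-FL

Suppose that the server in the closed loop takes a step every $\sqrt n$ ticks. By (3), about $4^j$ round trips fit within $2^j$ steps, as long as $4^j\le n$. So the server can learn about recent changes in the gradient from a few clients, and about older changes from many. DyadA-FL combines all of these time scales.

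Fix a top level $J\ge0$. For a sequence of vectors $Z=(Z_u)_{u\in\mathbb Z}$, define
$$
Y_{j,k}[Z]=Z_{k2^j}-2Z_{(k-1)2^j}+Z_{(k-2)2^j}\quad(0\le j<J),\qquad Y_{J,k}[Z]=Z_{k2^J}.
$$
*Request* $(j,k)$ asks a client $i$ to estimate $Y_{j,k}$ for the sequence $Z_u=\nabla F_i(w_u)$, where $w_u$ are the server iterates. Level $j$ has a quorum $m_j$ and a batch size $b_j$.

**⋄ Server Algorithm.** Requests open and close between ticks, according to the following rules.

- In the open loop, a request closes once $m_j$ replies have arrived. The server keeps the first $m_j$, breaking ties by start time. Set $\pi_j=1-(1-1/n)^{m_j}$.
- In the closed loop, a request closes after $r_j=1+\lceil\sqrt{nm_j}+m_j\rceil$ ticks. The server keeps the replies received by then. Set $\pi_j=\mathbb P(\mathrm{Bin}(r_j,1/n)\ge2)$.

In both cases, $\pi_j$ is the probability that a given client contributes. The server forms the Horvitz–Thompson estimate [22]
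$$
\hat Y_{j,k}=\frac1{n\pi_j}\sum_{i\text{ contributes}}\big(\text{average of the kept replies of client }i\big).
$$

At iteration $u$, put $s_j=u/2^j$ and $k_j=\lfloor s_j\rfloor-2$. The update direction is
$$
\begin{aligned}
\hat g_u={}&(s_J-k_J+1)\hat Y_{J,k_J}-(s_J-k_J)\hat Y_{J,k_J-1}\\
&+\sum_{j<J}\Big[\frac{s_j-2k_{j+1}}2\,\hat Y_{j,2k_{j+1}}+\sum_{k=2k_{j+1}+1}^{k_j}(s_j-k+1)\hat Y_{j,k}\Big].
\end{aligned}\tag{4}
$$
The first line extrapolates linearly from two old, accurate gradients. Each lower level corrects this prediction with more recent information. We write $\mathcal K_u$ for the set of pairs $(j,k)$ that appear in (4).

**Algorithm 1: DyadA-FL (Server)**

1. **Input:** $w_0$, stepsize $\eta$, iteration count $U$, quorums $m_0,\dots,m_J$.
2. Set $w_u=w_0$ for $u<0$. Set $\hat Y_{j,k}=0$ for $j<J$ and $k<0$.
3. Open the requests $(J,-3),(J,-2),(J,-1)$ in turn, waiting for each to close.
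4. For $u=0,\dots,U-1$:
   - Open request $(j,u/2^j)$ for every $j\le J$ such that $2^j$ divides $u$.
   - Keep serving clients until every request $(j,k)$ with $(k+1)2^j=u+1$ has closed.
   - Set $w_{u+1}=w_u-\eta\hat g_u$.
5. Return a uniformly random element of $w_0,\dots,w_{U-1}$.

**⋄ Client Algorithm.** Clients keep no state between jobs and never wait for one another.

**Algorithm 2: DyadA-FL (one job of Client $i$)**

1. Download the open requests. There is at most one per level.
2. For each open request $(j,k)$, estimate each of its at most three gradients by averaging $b_j$ fresh oracle calls.
3. Upload the resulting estimate of $Y_{j,k}$ for each request.

## 4. Convergence Results

We use four assumptions.

**Assumption 1 (Uniform Arrivals).** The labels $i_t$ are i.i.d. uniform on $[n]$, and the schedule is a closed or open loop. It is independent of the data and the oracle noise.

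**Assumption 2 (Smoothness).** We have $F(w_0)-\inf F\le\Delta$, and for all $w,w'$,
$$
\frac1n\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2 .
$$
The displayed condition holds whenever every $F_i$ is $L$-smooth.

**Assumption 3 (Bounded Variance and Bias).** Each call of client $i$ at $w$ uses fresh randomness and returns a vector $\tilde g$ with mean $g_i(w)$, where
$$
\|g_i(w)-\nabla F_i(w)\|\le\mu,\qquad \mathbb E\|\tilde g-\nabla F_i(w)\|^2\le\sigma^2 .
$$

**Assumption 4 (Bounded Population Diversity).** For all $w$, we have $\frac1n\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2\le\gamma^2$.

Throughout, $0<\varepsilon\le\gamma^2$, the quantities $B,M,H$ are given by (1), and $\Lambda=\log(e+\gamma^2/(n\varepsilon))$.

### 4.1 Upper Bound

We start with three lemmas. The first describes a single request.

**Lemma 1 (Bounded Variance: Requests).** Condition on the history when request $(j,k)$ opens, and let $y_i$ be the mean of a reply of client $i$. Then $\hat Y_{j,k}$ has mean $\bar y=\frac1n\sum_iy_i$, and
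$$
\mathbb E\|\hat Y_{j,k}-\bar y\|^2\le\frac{v(m_j)}n\sum_i\|y_i\|^2+\frac{48\sigma^2}{b_jm_j},
$$
where
$$
v(m)=\frac2{n(e^{m/(4n)}-1)}\le\min\Big\{\frac8m,\frac{64n}{m^2}\Big\}.
$$

**Lemma 2 (Reconstruction).** For every $u\ge0$:

1. Replacing each $\hat Y_{j,k}$ in (4) by $Y_{j,k}[Z]$ gives $3Z_{u-2}-2Z_{u-3}$.
2. The coefficients in (4) have absolute value at most 6, and each $(j,k)\in\mathcal K_u$ satisfies $k_j-3\le k\le k_j$.
3. The intervals $[k2^j,(k+1)2^j)$ with $(j,k)\in\mathcal K_u$ and $j$ even are pairwise disjoint. The same holds for $j$ odd.

**Lemma 3 (Second Differences).** Let $Z$ be a sequence in a Hilbert space with finitely many nonzero increments. Then
$$
\sum_{j\ge0}2^{-j}\sum_{k\in\mathbb Z}\big\|Z_{k2^j}-2Z_{(k-1)2^j}+Z_{(k-2)2^j}\big\|^2\le47\sum_u\|Z_{u+1}-Z_u\|^2 .
$$

With first differences, each level on the left could be comparable to the whole right side. Second differences avoid this accumulation, so the stepsize does not depend on the number of levels.

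We choose the parameters
$$
m_j=\big\lceil2^j\max\{B,\min\{2^j,\sqrt n\}\}\big\rceil,\qquad b_j=\Big\lceil\frac{2^{-j/2}Q}{24}\Big\rceil,\qquad m_\star=4n\log\Big(1+\frac{2^{12}\gamma^2}{n\varepsilon}\Big), \tag{5}
$$
and let $J$ be the least $j\ge0$ with $m_j\ge m_\star$. None of these depends on the delay distribution.

**Theorem 1 (DyadA-FL).** Let Assumptions 1–4 hold and $Q\ge6(2+\log_2m_\star)$. Run Algorithms 1 and 2 with the parameters (5) and $\eta=c/L$. Then each job makes at most $Q$ calls and communicates $O(\log(2M\Lambda))$ vectors. For every $U\ge1$,
$$
\frac1U\sum_{u=0}^{U-1}\mathbb E\|\nabla F(w_u)\|^2\le C\Big(\frac{L\Delta}U+\varepsilon+\mu^2\Big),
$$
and the expected number of ticks is at most $C\big(HU+\Lambda\,\tau(M)\big)$.

The proofs are in Appendix A. The term $\Lambda\tau(M)$ pays for the initial requests and does not depend on $L\Delta$.

### 4.2 Lower Bound and Optimal Complexity

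A *protocol* is any randomized method in which the server sends arbitrary messages, and each job makes at most $Q$ adaptive oracle calls and returns an arbitrary message. Jobs interact only through the server, which can also store and return a client's memory. A protocol may know the delay distribution and all problem parameters.

Let $T^\star(\varepsilon)$ be the least worst-case expected number of ticks among protocols that guarantee $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon$. The worst case is over all dimensions and all instances that satisfy Assumptions 2–4 with $\mu=0$.

**Theorem 2 (Lower Bound).** Let Assumption 1 hold, $Q\ge1$, $M\ge C$, and $L\Delta\ge C\sqrt M\,\varepsilon$. Then
$$
T^\star(\varepsilon)\ge c\,H\,\frac{L\Delta}\varepsilon .
$$
This remains true when every $F_i$ is required to be $L$-smooth and bounded below.

The proof is in Appendix B. Together, the two theorems give our main result.

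**Corollary 1 (Optimal $\varepsilon$-convergence).** Let Assumption 1 hold, $M\ge C$, $L\Delta\ge C\Lambda\sqrt M\,\varepsilon$, and $Q\ge C\log(M\Lambda)$. Then
$$
\boxed{\;T^\star(\varepsilon)\asymp\frac{L\Delta}\varepsilon\Big(\tau(B)+\sup_{1\le x\le M}\frac{\tau(x)}{\sqrt x}\Big).\;}
$$
In the closed loop, this becomes
$$
T^\star(\varepsilon)\asymp\frac{\sqrt n\,L\Delta}{\varepsilon}+\frac{\sqrt n\,\sigma L\Delta}{\sqrt Q\,\varepsilon^{3/2}}+\frac{\sigma^2L\Delta}{Q\,\varepsilon^2}. \tag{6}
$$

*Proof.* Apply Theorem 1 with accuracy $c\varepsilon$ and $U=\lceil CL\Delta/\varepsilon\rceil$. By (2), changing $\varepsilon$ by a constant factor changes $H$ by at most a constant factor. Also, $\Lambda\tau(M)\le\Lambda\sqrt MH\le HL\Delta/\varepsilon$. Theorem 2 gives the reverse inequality. Equation (6) follows from (3) and $M\le n$. ∎

The complexity depends on how often delays are short. Table 2 evaluates it for three distributions with mean of order $\bar D$.

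**Table 2.** Turnaround time and complexity factor, up to constants.

| Delay distribution | $\tau(x)$ for $x\ge1$ | $H$ |
|---|---|---|
| Constant $\bar D$ | $\bar D+x$ | $\bar D+B+\sqrt M$ |
| Independent geometric download and upload times, each with mean $\bar D$ | $(\bar D^2x)^{1/3}+x$ | $(\bar D^2B)^{1/3}+B+\sqrt M$ |
| Geometric with mean $\bar D$, or uniform on $\{1,\dots,\bar D\}$ | $\sqrt{\bar Dx}+x$ | $\sqrt{\bar DB}+B+\sqrt M$ |

**Remark 1 (Price of staleness).** Let $\varepsilon\le\gamma^2/n$. Without staleness, that is, with $D\equiv1$, we have $H\asymp B+\sqrt n$. The closed loop has $H\asymp B+\sqrt{nB}$. These agree when $B=O(1)$ or $B\ge n$. Their ratio is largest at $B\asymp\sqrt n$, where it is of order $n^{1/4}$.

**Remark 2 (Unequal speeds).** Suppose that the labels in the closed loop have known probabilities $p_i\ge p_{\min}$. Take $r_j=1+\lceil(\sqrt{m_j/n}+m_j/n)/p_{\min}\rceil$, and replace $\pi_j$ for client $i$ by $\mathbb P(\mathrm{Bin}(r_j,p_i)\ge2)$. The proof of Lemma 1 covers this case. Theorem 1 then holds with its tick bound for uniform arrivals multiplied by $1/(np_{\min})$.

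### 4.3 Personalized Asynchronous Federated Learning (Options B and C)

Let the original losses $f_i$ be $L_0$-smooth and bounded below, with single-sample gradient variance at most $\sigma_g^2$ and diversity at most $\gamma_g^2$. One oracle call is now one evaluation of the corresponding estimator in [1, Section 3], with batch size $b$.

**Option B.** Assume, as in [1], that the gradients of the $f_i$ are bounded by $G_0$, and that their Hessians are $\rho$-Lipschitz with bounded variance and diversity. We use [3, Lemmas 4.2–4.4], as restated in [1, Section 4.2]. They give Assumptions 2–4 with
$$
L=L_0(1+\alpha L_0)^2+\alpha\rho G_0,\qquad \mu^2=\alpha^2L_0^2(1+\alpha L_0)^2\sigma_g^2/b,
$$
with a finite $\gamma$, and with $\sigma^2=O(1/b)$.

**Option C.** Assume that each sample loss is $L_0$-smooth and that $\lambda\ge7L_0$. The smoothness and diversity lemmas of [1, Section 4.3] give $L=\lambda L_0/(\lambda-L_0)$ and $\gamma^2=16\lambda^2\gamma_g^2/(\lambda^2-48L_0^2)$.

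The minibatch proximal problem is $(\lambda-L_0)$-strongly convex. Its gradient at the population proximal point has second moment at most $\sigma_g^2/b$. Solving it to gradient norm $\nu$ therefore gives Assumption 3 with
$$
\mu^2=\sigma^2=\frac{2\lambda^2}{(\lambda-L_0)^2}\Big(\frac{\sigma_g^2}b+\nu^2\Big).
$$
We do not use the smaller bias bound stated in [1], because its proof treats the computed proximal point as independent of the batch.

**Corollary 2 (Personalized $\varepsilon$-convergence).** Under Option B or C, a batch size $b=O(1/\varepsilon)$ and a tolerance $\nu=\Theta(\sqrt\varepsilon)$ suffice to make $\mu^2,\sigma^2\le c\varepsilon$. DyadA-FL then finds an $\varepsilon$-stationary point of the personalized cost in the closed loop with
$$
O\big(n\Lambda+\sqrt n\,L\Delta/\varepsilon\big)\quad\text{uploads.}
$$

This follows from Theorem 1 and (3). The corresponding guarantees in [1] use $O(\varepsilon^{-2})$ uploads. For ME, the leading term cannot be improved.

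**Theorem 3 (Lower Bound: ME).** Let $\sigma=0$ and $\lambda\ge7L$. Theorem 2 remains true when each $F_i$ must be the Moreau envelope of an $L$-smooth function $f_i$, the $f_i$ have diversity at most $\gamma^2$, and each call may ask for either $\nabla f_i$ or $\nabla F_i$.

The proof is in Appendix C.

## 5. Conclusion

We characterized the complexity of non-convex asynchronous FL under uniform arrivals through the turnaround time. One method is optimal for every distribution of independent delays. When all clients work continuously, a staleness of order $n$ costs only a constant factor with exact gradients at high accuracy. The results require the schedule to be independent of the data and the iterates. It remains open whether the same complexity is attainable with a constant number of vectors per message, and whether it is optimal for MAML.

## Appendix A. Asynchronous Federated Learning: Upper Bound

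### Proof of Lemma 1

Write $m=m_j$ and $\zeta=m/n$. Let $N_i$ be the number of kept replies of client $i$, let $I_i=\mathbf 1\{N_i\ge1\}$, and let $q_i=\mathbb EI_i$. Under uniform arrivals, $q_i=\pi_j$ and $p_i=1/n$.

The request opens at a stopping time, so the labels and delays of subsequent jobs are independent of the history. The counts $N_i$ are therefore determined by a fresh multinomial vector $(W_i)$:

- In the open loop, the kept jobs are selected by their delays alone. Their $m$ labels are i.i.d., and $N_i=W_i\sim\mathrm{Bin}(m,1/n)$.
- In the closed loop, client $i$ appears $W_i\sim\mathrm{Bin}(r_j,p_i)$ times while the request is open, and $N_i=(W_i-1)_+$.

We claim that
$$
1-q_i\le e^{-\zeta/4},\qquad \mathrm{Cov}(I_i,I_{i'})\le0\ \ (i\ne i'),\qquad \mathbb E[I_i/N_i]\le3/\zeta, \tag{7}
$$
where $0/0=0$.

The first claim is immediate in the open loop. In the closed loop, put $z=(r_j-1)p_i\ge\sqrt\zeta+\zeta$. Then $1-q_i=(1-p_i)^{r_j-1}(1+z)\le e^{-z}(1+z)$, and
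$$
z-\log(1+z)=\int_0^z\frac{t\,dt}{1+t}\ge\frac{\min\{z,z^2\}}4\ge\frac\zeta4 .
$$

For the second claim, $I_i$ is nondecreasing in $W_i$, while $\mathbb E[I_{i'}\mid W_i]$ is nonincreasing in $W_i$. For the third, use $I_i/N_i\le3/(W_i+1)$. A binomial variable satisfies $\mathbb E[1/(W_i+1)]\le1/\mathbb EW_i$, and $\mathbb EW_i\ge\zeta$.

Given the counts, $\hat Y_{j,k}$ has mean $\frac1n\sum_iI_iy_i/q_i$, which proves unbiasedness. Let $\Sigma$ be the covariance matrix of $(I_i/q_i)$. Its off-diagonal entries are nonpositive, so every $a\in\mathbb R^n$ satisfies
$$
a^\top\Sigma a\le2\sum_i\Sigma_{ii}a_i^2-|a|^\top\Sigma|a|\le2\sum_i\Sigma_{ii}a_i^2 .
$$
By (7), $\Sigma_{ii}=(1-q_i)/q_i\le1/(e^{\zeta/4}-1)$. Applying the last display to each coordinate of $(y_i)$ bounds the variance of the conditional mean by $\frac{v(m)}n\sum_i\|y_i\|^2$.

Each reply has variance at most $6\sigma^2/b_j$. The expected conditional variance is therefore at most
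$$
\frac{6\sigma^2}{b_jn^2}\sum_i\frac{\min\{q_i,3/\zeta\}}{q_i^2}.
$$
If $\zeta\le4$, then $q_i\ge\zeta/7$. If $\zeta\ge4$, then $q_i^2\ge(1-1/e)^2>3/8$. Each summand is thus at most $8/\zeta$, which gives $48\sigma^2/(b_jm)$. The bounds on $v$ follow from $e^t-1\ge\max\{t,t^2/2\}$. ∎

### Proof of Lemma 2

Let $P_{j,k}=Z_{k2^j}+(s_j-k)(Z_{k2^j}-Z_{(k-1)2^j})$. For $j<J$, direct expansion gives
$$
P_{j,k}-P_{j,k-1}=(s_j-k+1)Y_{j,k}[Z],\qquad P_{j,2k}-P_{j+1,k}=\frac{s_j-2k}2\,Y_{j,2k}[Z].
$$
After the replacement, the first line of (4) is $P_{J,k_J}$, and the $j$-th bracket is $P_{j,k_j}-P_{j+1,k_{j+1}}$. The sum is $P_{0,u-2}=3Z_{u-2}-2Z_{u-3}$.

Next, $s_j-k_j\in[2,3)$, so $s_j-2k_{j+1}\in[4,6)$ and $k_j-2k_{j+1}\in\{2,3\}$. This proves the second part.

The intervals of level $j<J$ lie in $[k_{j+1}2^{j+1},(k_j+1)2^j)$, and those of level $J$ end by $(k_J+1)2^J$. Since $(k_{l+1}+1)2^{l+1}\le k_l2^l$ for every $l$, all intervals of level at least $j+2$ end by $k_{j+1}2^{j+1}$. This proves the third part. ∎

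### Proof of Lemma 3

Let $x_u=Z_{u+1}-Z_u$, and use the $\ell^2$ norm for sequences. Let $E_j$ be the orthogonal projection that averages a sequence over each block $[k2^j,(k+1)2^j)$. Let $S_j$ be the right shift by $2^j$. The $j$-th term on the left of the lemma equals $\|(I-S_j)E_jx\|^2$.

The sequences $d_l=E_lx-E_{l+1}x$ are orthogonal. Since $x$ has finite support, $E_lx\to0$. Hence $E_jx=\sum_{l\ge j}d_l$ and $\sum_l\|d_l\|^2=\|x\|^2$.

The sequence $d_l$ has a constant value $a_k$ on the $k$-th block of length $2^l$. For $j\le l$, the sequence $(I-S_j)d_l$ equals $a_k-a_{k-1}$ on the first $2^j$ positions of that block and vanishes on the rest. Its squared norm is therefore at most $4\cdot2^{j-l}\|d_l\|^2$, and so
$$
\|(I-S_j)E_jx\|\le2\sum_{l\ge j}2^{(j-l)/2}\|d_l\|.
$$
By Young's convolution inequality, the sum of squares over $j$ is at most $4(1-2^{-1/2})^{-2}\|x\|^2\le47\|x\|^2$. ∎

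### Proof of Theorem 1

**Step 1: parameters.** Since $m_j\ge2^j$, we have $J\le1+\log_2m_\star$. Also, $m_\star\le CM\Lambda$. A job communicates $O(J+1)$ vectors and makes at most $3\sum_jb_j\le Q/2+3(J+1)\le Q$ calls.

Write $v_j=v(m_j)$. Lemma 1 and (5) give
$$
v_j\le64\cdot4^{-j},\qquad v_J\le\frac{2^{-11}\varepsilon}{\gamma^2}\le2^{-11},\qquad \sum_j\frac{\sigma^2}{b_jm_j}\le\frac{24\sigma^2}{QB}\sum_j2^{-j/2}\le C\varepsilon. \tag{8}
$$

**Step 2: error decomposition.** For $n$-tuples of vectors, use the Hilbert norm $\|X\|_n^2=\frac1n\sum_i\|X_i\|^2$. Define
$$
G_u=(\nabla F_i(w_u))_i,\qquad \tilde G_u=(g_i(w_u))_i,\qquad \bar g_u=\frac1n\sum_ig_i(w_u).
$$
Extend these sequences as constants for $u\le0$ and $u\ge U$. Then $\|\tilde G_u-G_u\|_n\le\mu$, and Assumption 2 gives
$$
V:=\sum_u\|G_{u+1}-G_u\|_n^2\le L^2\eta^2\sum_{u=0}^{U-1}\|\hat g_u\|^2. \tag{9}
$$
All iterates are square integrable by induction, because the gradients grow at most linearly. Below, sums over $u$ run from $0$ to $U-1$.

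Put $\xi_{j,k}=\hat Y_{j,k}-Y_{j,k}[\bar g]$. This is zero when $j<J$ and $k<0$. By Lemma 2(1), the error $e_u=\hat g_u-\nabla F(w_u)$ equals
$$
\delta_u:=3\bar g_{u-2}-2\bar g_{u-3}-\nabla F(w_u)
$$
plus the combination (4) of the variables $\xi_{j,k}$.

Consider two issued requests in $\mathcal K_u$ whose levels have the same parity. By Lemma 2(3), one closes before the other opens. By Lemma 1, their errors are then orthogonal in expectation. Splitting the levels by parity and using Lemma 2(2), we obtain
$$
\mathbb E\|e_u\|^2\le2\,\mathbb E\|\delta_u\|^2+144\sum_{(j,k)\in\mathcal K_u}\Big(v_j\,\mathbb E\|Y_{j,k}[\tilde G]\|_n^2+\frac{48\sigma^2}{b_jm_j}\Big). \tag{10}
$$

**Step 3: summing the errors.** We have $\|\delta_u\|\le5\mu+2\sum_{s=u-3}^{u-1}\|G_{s+1}-G_s\|_n$. Hence $\sum_u\|\delta_u\|^2\le C(V+U\mu^2)$. By (8), the noise terms in (10) sum to at most $CU\varepsilon$.

For $j<J$, we have $\|Y_{j,k}[\tilde G]\|_n^2\le2\|Y_{j,k}[G]\|_n^2+32\mu^2$. By Lemma 2(2), a pair $(j,k)$ belongs to $\mathcal K_u$ for at most $4\cdot2^j$ values of $u$. So (8) and Lemma 3 give
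$$
\sum_u\sum_{\substack{(j,k)\in\mathcal K_u\\ j<J}}v_j\|Y_{j,k}[\tilde G]\|_n^2\le512\sum_{j<J}2^{-j}\sum_k\|Y_{j,k}[G]\|_n^2+CU\mu^2\le C(V+U\mu^2).
$$

For each of the two top-level requests in $\mathcal K_u$, we have $0\le u-k2^J\le4\cdot2^J$. Assumption 4 gives $\|G_u\|_n^2\le\gamma^2+\|\nabla F(w_u)\|^2$. By Cauchy–Schwarz,
$$
\|\tilde G_{k2^J}\|_n^2\le3\mu^2+3\gamma^2+3\|\nabla F(w_u)\|^2+12\cdot2^J\sum_{s=u-4\cdot2^J}^{u-1}\|G_{s+1}-G_s\|_n^2 .
$$
The last term sums over $u$ to at most $48\cdot4^JV$. By (8), $4^Jv_J\le64$ and $v_J\gamma^2\le\varepsilon$. The total coefficient of $\|\nabla F(w_u)\|^2$ in (10) is $864v_J\le1/2$.

Altogether, for a universal constant $C_1$,
$$
\sum_u\mathbb E\|e_u\|^2\le\frac12\sum_u\mathbb E\|\nabla F(w_u)\|^2+C_1\mathbb EV+C_1U(\varepsilon+\mu^2). \tag{11}
$$

**Step 4: descent.** The function $F$ is $L$-smooth, so
$$
F(w_{u+1})\le F(w_u)-\frac\eta2\Big(\|\nabla F(w_u)\|^2+(1-\eta L)\|\hat g_u\|^2-\|e_u\|^2\Big).
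$$
Choose $\eta=c/L$ with $c+C_1c^2\le1$. Sum over $u$ and apply (9) and (11). The terms $\|\hat g_u\|^2$ can then be dropped, which leaves
$$
\frac1U\sum_u\mathbb E\|\nabla F(w_u)\|^2\le\frac{4\Delta}{\eta U}+2C_1(\varepsilon+\mu^2).
$$

**Step 5: duration of a request.** Let $\tau_j=\tau(m_j)$. We claim that $\tau_j\le C2^jH$ for $j\le J$.

Put $x=\min\{4^j,M\}$. For $1\le j\le J$,
$$
\min\{4^{j-1},n\}\le m_{j-1}<m_\star\le C\gamma^2/\varepsilon .
$$
Hence $\min\{2^j,\sqrt n\}\le C\sqrt x$, and this also holds for $j=0$. It follows that $m_j\le C\max\{2^jB,\,(2^j/\sqrt x)\,x\}$. Since $2^j/\sqrt x\ge1$, inequality (2) proves the claim.

Let $X_{j,k}$ be the number of ticks for which request $(j,k)$ is open. In the closed loop, $X_{j,k}=r_j\le3\tau_j$ by (3).

In the open loop, $X_{j,k}>r$ means that fewer than $m_j$ jobs lie inside the first $r$ ticks after opening. This count is a sum of independent Bernoulli variables. For $r\ge2\tau_j$, its mean is $A(r)\ge rm_j/\tau_j\ge2m_j$. The Chernoff bound gives $\mathbb P(X_{j,k}>r)\le\exp(-rm_j/(8\tau_j))$. Summing over $r$, we find in both schedules that
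$$
\mathbb E(X_{j,k}-3\tau_j)_+\le8\tau_j/m_j\le CH. \tag{12}
$$

**Step 6: total time.** Let $t_u$ be the number of ticks between the start of iteration $0$ and the start of iteration $u$. Then
$$
t_{u+1}=\max\{t_{k2^j}+X_{j,k}:\ j\le J,\ (k+1)2^j=u+1\}.
$$
Following the maximizers backwards writes $t_U$ as a sum of durations $X_{j,k}$ over dyadic intervals that partition $[0,U)$. The lengths $2^j$ of these intervals sum to $U$, so their terms $3\tau_j$ sum to at most $CHU$. There are at most $2U$ dyadic intervals in $[0,U)$ in all. Summing (12) over all of them gives $\mathbb Et_U\le CHU$.

Finally, $m_j\le4m_{j-1}$, so $m_J\le\max\{m_0,4m_\star\}$. By (2) and (12), the three initial requests take at most $33\tau_J\le C(H+\Lambda\tau(M))$ ticks in expectation. ∎

## Appendix B. Asynchronous Federated Learning: Lower Bound

### Proof of Theorem 2

We build a chain of $N$ hidden directions. Passing each link requires $a$ informative round trips, all started after the previous link was passed. Notation in this appendix is local, and we take $w_0=0$.

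**Step 1: the chain.** Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\Phi:\mathbb R\to[0,4]$ with the following properties:

- $\psi=0$ on $(-\infty,1/2]$ and $\psi=1$ on $[1,\infty)$.
- $\Phi(t)=2+t$ on $[-1,1]$, and $\Phi'=0$ outside $[-2,2]$.

For $x,v\in\mathbb R^N$, with $x_0=1$, define
$$
h(x)=\sum_{l=1}^N\big[\psi(-x_{l-1})\Phi(-x_l)-\psi(x_{l-1})\Phi(x_l)\big],
$$
$$
\omega_l(x)=\psi(|x_{l-1}|)\Big[1-\psi\Big(\sum_{s\ge l}\psi(2|x_s|)^2\Big)\Big],\qquad \Psi(x,v)=h(x)+\sum_{l=1}^N\omega_l(x)(x_l-v_l).
$$
We need four properties.

**(P1)** We have $|h|\le4N$, $|\partial_lh|\le C$, and $\|\nabla^2h\|\le C$. The last bound holds because the Hessian is tridiagonal with bounded entries.

**(P2)** If $|x_N|<1$ and $l$ is the first index with $|x_l|<1$, then $\partial_lh(x)\le-1$. Indeed, every summand of $h$ is nonincreasing in every coordinate, and the $l$-th summand has derivative $-1$ in $x_l$.

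**(P3)** At any $x$, at most one $\omega_l$ has a nonzero value, gradient, or Hessian, and these are bounded by $C$.

Indeed, $\omega_l$ and its derivatives vanish unless $|x_{l-1}|>1/2$ and $|x_s|<1/2$ for all $s\ge l$. These conditions are mutually exclusive for different $l$. The sum $W=\sum_{s\ge l}\psi(2|x_s|)^2$ satisfies $\|\nabla W\|^2\le CW$ and has a bounded diagonal Hessian. The derivatives of $\psi(W)$ vanish when $W\ge1$, which gives the bounds.

**(P4)** Let $x^{<l}=(x_1,\dots,x_{l-1},0,\dots,0)$. The function $\Psi(x^{<l},v)$ does not involve $v_s$ for $s>l$. If $|x_s|<1/4$ for all $s\ge l$, then $\Psi(x,v)=\Psi(x^{<l},v)$.

To check this, take such an $x$. The terms with index above $l$ vanish, and those with index below $l$ do not involve $x_l,\dots,x_N$. The terms with index $l$ add up to $2\psi(-x_{l-1})-2\psi(x_{l-1})-\psi(|x_{l-1}|)v_l$, in which $x_l$ has cancelled.

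**Step 2: the clients.** For $R\ge1$ and $\theta\in\mathbb R^d$, let $\chi(\theta)=\theta\,[1-\psi(\|\theta\|/(2R))]$. This map is the identity on the ball of radius $R$ and has norm at most $2R$. Its first two derivatives are bounded independently of $R$ and $d$. Fix a universal $R$ such that $R/2\ge1/2+\sup|\partial_lh|\cdot\sup\|\nabla\chi\|$, and put $K=\lceil256R^2\rceil$.

Let $a\ge1$ be an integer with $m:=Ka\le n$. Form $m$ groups of $\lfloor n/m\rfloor$ clients each, and set $\vartheta=n/(m\lfloor n/m\rfloor)\le2$. Independently for each $l\le N$, draw a uniformly random orthonormal system $e_{l,1},\dots,e_{l,m}$ in $\mathbb R^d$. Put $\bar e_l=m^{-1/2}\sum_ge_{l,g}$.

Let $y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$, and let $z$ be a Bernoulli variable with mean $p\in(0,1]$. For a client $i$ in group $g$, define
$$
x_l(y)=\langle\bar e_l,\chi(y_l)\rangle,\qquad v^{i,z}_l(y)=\frac zp\,\vartheta\sqrt m\,\langle e_{l,g},\chi(y_l)\rangle .
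$$
For a client outside the groups, set $v^{i,z}=0$. Define
$$
\phi_{i,z}(y)=\Psi\big(x(y),v^{i,z}(y)\big)+\tfrac14\|y\|^2,\qquad \phi_i=\mathbb E_z\phi_{i,z}.
$$
The average of $v^{i,z}$ over $i$ and $z$ is $x(y)$, and $\Psi$ is affine in $v$. Therefore,
$$
\phi(y):=\frac1n\sum_i\phi_i(y)=h(x(y))+\tfrac14\|y\|^2,\qquad \phi(0)-\inf\phi\le8N .
$$

We claim that
$$
|x_N(y)|<1\quad\Longrightarrow\quad\|\nabla\phi(y)\|\ge1/2. \tag{13}
$$
The $l$-th block of $\nabla\phi$ is $\partial_lh\cdot\nabla\chi(y_l)^\top\bar e_l+y_l/2$. If some $\|y_l\|\ge R$, this block has norm at least $1/2$ by the choice of $R$. Otherwise, take $l$ from (P2). The inner product of that block with $\bar e_l$ is $\partial_lh+x_l/2\le-1/2$.

Each $x_l$ depends only on its own block and has bounded first and second derivatives. By (P1), (P3), and the chain rule, $h(x(y))$ and $\omega_l(x(y))$ have Hessians bounded by $C$. The function $v^{i,z}_l$ and its first two derivatives are bounded by $C\sqrt m\,z/p$. Only one $\omega_l$ contributes at any point. Thus, for a universal $C_2\ge1$,
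$$
\|\nabla^2\phi_i\|\le C_2\sqrt m,\qquad \|\nabla\phi_i-\nabla\phi\|\le C_2\sqrt m,\qquad \mathbb E_z\|\nabla\phi_{i,z}-\nabla\phi_i\|^2\le C_2^2m\,\frac{1-p}p. \tag{14}
$$

**Step 3: scaling.** Let $C_3=16C_2^2K$ and take $1\le a\le M/C_3$, which ensures $m\le M\le n$. Set
$$
\beta=\frac{4C_2\sqrt{m\varepsilon}}L,\qquad p=\Big(1+\frac{\sigma^2}{C_3a\varepsilon}\Big)^{-1},\qquad N=\Big\lfloor\frac{L\Delta}{128C_2\sqrt m\,\varepsilon}\Big\rfloor .
$$
The hypotheses of the theorem give $N\ge24$.

Let $F_i(w)=4\sqrt\varepsilon\,\beta\,\phi_i(w/\beta)$. An oracle call returns $4\sqrt\varepsilon\,\nabla\phi_{i,z}(w/\beta)$ with a fresh coin $z$. By (14), every $F_i$ is $L$-smooth, and Assumptions 2–4 hold with $\mu=0$. Each $F_i$ is a bounded function plus a nonnegative quadratic, so it is bounded below. By (13), $\|\nabla F(w)\|^2\ge4\varepsilon$ whenever $|x_N(w/\beta)|<1$. From now on, we describe points in the coordinates $y=w/\beta$.

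**Step 4: an ideal run.** Draw $Q$ coins for every job in advance. Call a job *informative* if its client belongs to a group and at least one of its coins equals 1. Given the schedule, this has probability at most $q=\min\{1,Qp\}$.

We assign the server a state $(l,S)$, consisting of a stage $l$ and a set $S\subseteq[m]$. The initial state is $(1,\emptyset)$, and it evolves as follows.

- A job started in state $(l,S)$ receives the state $(l,S\cup\{g\})$ if it is informative and its client is in group $g$. Otherwise it receives $(l,S)$.
- When a job returns and the server is still in that job's stage, the server adds the job's set to its own. This adds at most one element.
- When the server's set reaches size $a$, its state becomes $(l+1,\emptyset)$. The run ends if it reaches stage $N+1$.

The states depend only on the schedule and the coins. In state $(l,S)$, call $e_{s,g}$ *known* if $s<l$, or if $s=l$ and $g\in S$.

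In the ideal run, the calls of a job in stage $l$ are answered using
$$
\phi^{(l)}_{i,z}(y)=\Psi\big(x(y)^{<l},v^{i,z}(y)\big)+\tfrac14\|y\|^2 .
$$
By (P4), this function involves only vectors known in that job's state.

Condition on the schedule, the coins, and the protocol's random seed. By induction, every query point is a function of the vectors known in its job's state. Likewise, the server's output at a given tick is a function of the vectors known in the server's state. We take this output to be $0$ if the server does not stop at that tick.

Call such a point $y$ *good* if $|\langle e_{s,g},\chi(y_s)\rangle|<1/(8\sqrt m)$ for every unknown $e_{s,g}$. Given the known vectors, an unknown vector is uniform on the unit sphere of a subspace of dimension at least $d-m$. By Chebyshev's inequality, it violates the condition with probability at most $256R^2m/(d-m)$.

Up to a fixed tick $T$, there are at most $(T+n)(Q+1)$ points and $Nm$ vectors to consider. For sufficiently large $d$, all these points are good with probability at least $7/8$.

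Consider a good point with state $(l,S)$. For $s>l$, we have $|x_s|<1/8$. Since $|S|\le a$, Cauchy–Schwarz gives
$$
|x_l|<2R\sqrt{a/m}+\tfrac18\le\tfrac14 .
$$
By (P4), $\phi_{i,z}$ and $\phi^{(l)}_{i,z}$ agree near this point. Hence, when all points are good, the real and ideal runs coincide until stage $N+1$ is reached. Any output before then satisfies $\|\nabla F\|^2\ge4\varepsilon$.

**Step 5: counting stages.** Put $r=\tau(a/q)$ and $T=r\lfloor N/24\rfloor$. Divide the first $T$ ticks into windows of length $r$.

Among the stages completed in a window, at most one began before it. Each of the others requires $a$ informative jobs inside the window, and different stages use different jobs. By (2), the expected number of stages completed in a window is at most $1+qA(r)/a\le3$. By Markov's inequality, stage $N+1$ is reached by tick $T$ with probability at most $1/8$.

Combining this with Step 4, the protocol stops by tick $T$ at a point with $\|\nabla F\|^2<4\varepsilon$ with probability at most $1/4$. By averaging, the same holds for some fixed choice of the vectors $e_{l,g}$.

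On this instance, the accuracy guarantee implies $\mathbb P(\|\nabla F(\hat w)\|^2\ge4\varepsilon)\le1/4$. The protocol therefore runs beyond tick $T$ with probability at least $1/2$. Thus
$$
T^\star(\varepsilon)\ge\frac T2\ge c\,\frac{L\Delta}\varepsilon\cdot\frac{\tau(a/q)}{\sqrt a},\qquad\text{where}\quad \frac aq\ge\max\Big\{a,\frac{\sigma^2}{C_3Q\varepsilon}\Big\}.
$$

Choosing $a=1$ and using (2) gives $T^\star(\varepsilon)\ge c\,\tau(B)L\Delta/\varepsilon$. For $1\le x\le M$, choose $a=\max\{1,\lfloor x/C_3\rfloor\}$, so that $x/(2C_3)\le a\le x$. This gives $T^\star(\varepsilon)\ge c\,\tau(x)L\Delta/(\sqrt x\,\varepsilon)$. Taking the largest of these bounds proves the theorem. ∎

## Appendix C. Personalized Asynchronous Federated Learning: ME

### Proof of Theorem 3

Take the functions $F_i$ from Appendix B with parameters $L/2$, $\gamma/2$, and $\sigma=0$. By (2), this changes the lower bound by at most a constant factor. Define
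$$
f_i(\theta)=\max_w\Big\{F_i(w)-\frac\lambda2\|w-\theta\|^2\Big\}.
$$
The maximized function is strongly concave. Its maximizer $w_i(\theta)$ is the unique fixed point of the map $w\mapsto\theta+\nabla F_i(w)/\lambda$, which is a contraction with factor at most $1/2$. Thus $w_i$ is 2-Lipschitz, and $\nabla f_i(\theta)=\nabla F_i(w_i(\theta))$ is $L$-Lipschitz. Also, $f_i\ge F_i$, so $f_i$ is bounded below.

For all $w$ and $\theta$, we have $f_i(\theta)+\frac\lambda2\|\theta-w\|^2\ge F_i(w)$, with equality at $\theta=w-\nabla F_i(w)/\lambda$. Hence $F_i$ is the Moreau envelope of $f_i$.

To bound the diversity, let $\bar w$ solve $\bar w=\theta+\nabla F(\bar w)/\lambda$. Put $\delta_i=\|\nabla f_i(\theta)-\nabla F(\bar w)\|$, which equals $\lambda\|w_i(\theta)-\bar w\|$. Smoothness gives
$$
\delta_i\le\frac{L}{2\lambda}\,\delta_i+\|\nabla F_i(\bar w)-\nabla F(\bar w)\|,\qquad\text{so}\qquad \frac1n\sum_i\delta_i^2\le4\Big(\frac\gamma2\Big)^2=\gamma^2 .
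$$
The mean minimizes the mean squared deviation, so the $f_i$ have diversity at most $\gamma^2$.

It remains to handle calls to $\nabla f_i(\theta)$ in the ideal run. The functions $\phi^{(l)}_{i,1}$ satisfy the Hessian bound in (14), by the same argument as for $\phi_i$. For a job in stage $l$, solve the fixed-point equation using the scaled version of $\phi^{(l)}_{i,1}$ in place of $F_i$. Treat the solution as the query point, and return the ideal gradient there.

This point depends only on known vectors. If it is good, the real and ideal gradients agree at it. It then also solves the real fixed-point equation, so the ideal answer equals $\nabla f_i(\theta)$. Steps 4 and 5 of Appendix B now apply without change. ∎
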